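\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\uX}{\underline X}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Exit identities for Markov-modulated AIMD processes]
{A short proof of the exit identities for Markov-modulated
additive-increase and multiplicative-decrease processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

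\begin{document}

\begin{abstract}
We give a short proof of the one-sided, two-sided and reflected exit identities of
D'Auria and Palmowski for an additive-increase and multiplicative-decrease process
with finitely many phases and a positive discount rate.
All the exit matrices solve the same linear pantograph equation in the starting level.
For upward and two-sided passage, a maximum principle for this equation gives both the
identities and the invertibility of the matrices in them.
For reflection at a positive running infimum, the same principle gives the Picard map,
its contraction constant and its fixed point.
The upward and downward Green series are two cases of one integration by parts.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An additive-increase and multiplicative-decrease (AIMD) process climbs along straight
lines and, at random epochs, loses a fixed fraction of its height.
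Such dynamics appear in congestion control, in growth--collapse models
(see, e.g., \cite{BPSZ}) and in partial resetting (see, e.g., \cite{DiBello}).
In the scalar case, L\"opker and Stadje \cite{LS} expanded the reciprocal of the upward
passage transform in a power series, and van der Hofstad, Kapodistria, Palmowski and
Shneer \cite{HKPS} studied a range of exit problems by first-step analysis.
D'Auria and Palmowski \cite{DP} let the slope, the jump rate and the lost fraction depend
on a phase, which takes finitely many values and is resampled at each jump.

The main result of \cite{DP} is the solution of four exit problems at a discount rate
$w>0$: upward passage (Theorem~3.1 and Corollary~3.3 there), downward passage
(Theorem~4.1), two-sided exit (Theorem~5.3 and Corollary~5.4), and passage of the process
reflected at its infimum (Theorems~6.2 and~6.4).
We prove all four under the same hypotheses, without using any result of \cite{DP}.

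The proof in \cite{DP} takes the problems one at a time.
It cuts trajectories at intermediate levels and at new minima, and it gives separate
arguments for three kinds of inverse matrix.
A probabilistic growth bound and two different double-integral computations then lead to
the Green series.

Here a trajectory is cut only at its first jump.
This shows that every exit matrix solves one equation, $F'=DF-\cN F$, in which $\cN F$
involves $F$ only at lower levels.
The problems differ just in their boundary data.
A maximum principle (Lemma~\ref{lem:max}) says that these data determine the solution.
It replaces all the path decompositions at passage times, the arguments for invertibility
and the contraction argument for the restart at a new minimum.
Transforming the differential equation, in place of its integrated forms, gives both Green
series at once (Proposition~\ref{prop:transform}).
As by-products we obtain a power series for the inverse upward matrix, and a limit formula,
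valid for all parameters, for the unknown matrix in the downward series.

The ingredients have precedents.
First-jump conditioning and the iteration of a transform recursion are used in
\cite{HKPS,DP}; for vector recursions of this type see also \cite{DA}.
For the scalar process, \cite{HKPS} mentions differential equations as an alternative route
and finds an unknown constant at a zero of the kernel, as we do in Section~\ref{sec:down}.
Our functions $W_b$ and $\cJ_bG$ with $b>0$, and the ansatz built from them, appear in the
treatment of the reflected problem in \cite[Section~6]{DP}, as does the constant $\beta$.
Pantograph equations are classical \cite{KM,Iserles}, and ratios $W(x)W(a)^{-1}$ are
familiar from Markov additive processes \cite{IP,Noba}.
Our contribution is the reduction of all four problems to the two statements named above.

Section~\ref{sec:model} sets up the equation and proves the maximum principle.
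Sections~\ref{sec:up} and~\ref{sec:down} deal with the one-sided problems,
Section~\ref{sec:two} with exit from an interval, and Section~\ref{sec:ref} with reflection.

\section{The model and its exit equation}\label{sec:model}

Fix a phase set $E=\{1,\dots,m\}$, a stochastic matrix $Q=(q_{ij})$, numbers
$c_i,\lambda_i>0$ and $p_i\in(0,1)$ for $i\in E$, and a discount rate $w>0$.
In phase $J=i$ the level $X\ge0$ rises with slope $1/c_i$, and the pair $(X,J)$ jumps from
$(x,i)$ to $(p_ix,j)$ at rate $\lambda_iq_{ij}$.
Let $(\cF_t)$ be the natural filtration, and put
\[
z_i=c_i(\lambda_i+w),\qquad \gamma_i=c_i\lambda_i/p_i,\qquad
\bar z=\max_iz_i,\qquad \bar p=\max_ip_i .
\]
We write $\Delta(u_i)$ for the diagonal matrix with entries $u_1,\dots,u_m$, and set
$D=\Delta(z_i)$ and $\Gamma=\Delta(\gamma_i)$.
The unit row vectors are $e_i$, the column of ones is $\one$, and $E_i=e_i^{\top}e_i$.
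The norm $|G|$ is the largest absolute row sum, and $\|G\|=\sup_x|G(x)|$.

For a random row vector $\xi$, let $\bE_x[\xi]$ be the matrix whose $i$-th row is the mean of
$\xi$ when $(X(0),J(0))=(x,i)$.
A payoff discounted by $e^{-w\tau}$ is zero on $\{\tau=\infty\}$.
The jump epochs and phases do not depend on the level, and given them $X(t)$ is affine in $x$.
Hence the expectations below are Borel functions of the starting level and the barriers.

For an $m\times m$ matrix function $F$ let
$(\cN F)(x)=\sum_ic_i\lambda_iE_iQF(p_ix)$, and consider the pantograph equation
\begin{equation}\label{eq:P}
F'(x)=DF(x)-(\cN F)(x).
\end{equation}
Let $0\le b<a<\infty$.
A \emph{solution on $[b,a]$} is a bounded Borel function on $[0,a]$ that is absolutely
continuous on $[b,a]$ and satisfies \eqref{eq:P} almost everywhere there.
Its \emph{history} is its restriction to $[0,b)$; an empty history has norm $0$.
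A solution on $[b,\infty)$ is a solution on every $[b,a]$.
By variation of constants, a bounded Borel $F$ is a solution on $[b,a]$ if and only if
\begin{equation}\label{eq:FJ}
F(x)=e^{-(a-x)D}F(a)+\int_x^ae^{-(y-x)D}(\cN F)(y)\,dy,\qquad b\le x\le a.
\end{equation}

\begin{lemma}[First jump]\label{lem:jump}
Let $0\le b<a\le\infty$, let $\sigma=\inf\{t\ge0:X(t)\notin[b,a)\}$, and let $G$ be bounded
and Borel. The \emph{exit value of $[b,a)$ with payoff $G$},
\[
F(x)=\bE_x\bigl[e^{-w\sigma}e_{J(\sigma)}G(X(\sigma))\bigr],
\]
has history $G$.
It is a solution on $[b,a]$ with $F(a)=G(a)$ if $a<\infty$, and a solution on $[b,\infty)$
if $a=\infty$.
\end{lemma}

\begin{proof}
Outside $[b,a)$ we have $\sigma=0$, so $F=G$ there.
Start from $(x,i)$ with $b\le x<a$.
A climb to level $y$ takes time $c_i(y-x)$.
So a climb to $a$ without a jump has discounted probability $e^{-z_i(a-x)}$, and a first jump
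from a level in $dy$ has discounted probability $c_i\lambda_ie^{-z_i(y-x)}dy$.
After that jump the expected payoff is $e_iQF(p_iy)$.
This is row $i$ of \eqref{eq:FJ}.
For $a=\infty$ the first term is absent, and differentiation again gives \eqref{eq:P}.
\end{proof}

Solutions are easy to construct from the left.
For $b>0$, a bounded Borel history and a value $F(b)$ determine a solution on $[b,\infty)$ through
\begin{equation}\label{eq:steps}
F(x)=e^{(x-b)D}F(b)-\int_b^xe^{(x-y)D}(\cN F)(y)\,dy,
\end{equation}
because for $x\le b/\bar p^{\,k+1}$ the integral involves $F$ only below $b/\bar p^{\,k}$.
This is the method of steps. We name two such solutions:
\[
W_b:\ \text{history $0$, value $I$ at $b$};\qquad
\cJ_bG:\ \text{history $-G$, value $0$ at $b$}.
\]
For $b=0$ we put $\cJ_0G=0$ and
\begin{equation}\label{eq:W0}
W_0(x)=I+\sum_{n\ge1}\frac{x^n}{n!}\,M_{n-1}\cdots M_0,\qquad
M_n=D-\Delta(c_i\lambda_ip_i^n)\,Q .
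\end{equation}
Since $|M_n|\le\bar z(1+\bar p^{\,n})$ and $\prod_n(1+\bar p^{\,n})<\infty$, the series converges
everywhere and $|W_0(x)|=O(e^{\bar zx})$.
Comparing coefficients shows that $W_0$ solves \eqref{eq:P}.
Finally, for $h>0$ set
\[
\beta(h)=\max_i\frac{\lambda_i}{\lambda_i+w}\bigl(1-e^{-z_ih}\bigr)<1 .
\]

\begin{lemma}[Maximum principle]\label{lem:max}
Let $0\le b<a<\infty$, and let $F$ be a solution on $[b,a]$ with history $G$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $F(a)=0$, then $|F(x)|\le\beta(a-b)\|G\|$ for $b\le x\le a$.
\item The matrix $W_b(a)$ is invertible, and for $0\le x\le a$,
\begin{equation}\label{eq:master}
F(x)=W_b(x)W_b(a)^{-1}\bigl(F(a)+(\cJ_bG)(a)\bigr)-(\cJ_bG)(x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu$ be the supremum of $|F|$ on $[b,a]$.
Since $\int_x^ac_i\lambda_ie^{-z_i(y-x)}dy\le\beta(a-b)$, equation \eqref{eq:FJ} gives
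$\mu\le\beta(a-b)\max\{\mu,\|G\|\}$.
The claim follows because $\beta(a-b)<1$.

(ii) If $W_b(a)C=0$ for a matrix $C$, then (i) applied to $W_bC$ gives $C=W_b(b)C=0$.
So $W_b(a)$ is invertible.
The two sides of \eqref{eq:master} are solutions with the same history and the same value at
$a$, so their difference vanishes by (i).
\end{proof}

\section{The upward one-sided passage}\label{sec:up}

Let $\tau_{\uparrow a}=\inf\{t\ge0:X(t)\ge a\}$ and
$Z(x\uparrow a)=\bE_x[e^{-w\tau_{\uparrow a}}e_{J(\tau_{\uparrow a})}]$.

\begin{theorem}[Upward passage; {\cite[Theorem~3.1]{DP}}]\label{thm:up}
For $0\le x\le a$, the matrix $Z(0\uparrow x)$ is invertible with inverse $W_0(x)$, and
\[
Z(x\uparrow a)=W_0(x)W_0(a)^{-1}=Z(0\uparrow x)^{-1}Z(0\uparrow a).
\]
\end{theorem}

\begin{proof}
The case $a=0$ is trivial.
For $a>0$, $Z(\cdot\uparrow a)$ is the exit value of $[0,a)$ with payoff $I$, so
\eqref{eq:master} gives the first equality.
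Taking $x=0$ gives $Z(0\uparrow a)=W_0(a)^{-1}$ for every $a$, and the rest follows.
\end{proof}

To state the Green series we recall the notation of \cite{DP}. Put
\[
A(s)=(D-sI)^{-1}\Gamma,\qquad (\cK G)(s)=A(s)\sum_iE_iQ\,G(s/p_i).
\]
For a word $\alpha=(i_1,\dots,i_n)$ in the phases, of length $|\alpha|=n\ge0$, let
\[
p_\alpha=p_{i_1}\cdots p_{i_n},\qquad
K_\alpha(s)=\prod_{k=1}^nA\Bigl(\frac{s}{p_{i_1}\cdots p_{i_{k-1}}}\Bigr)E_{i_k}Q,
\]
with factors ordered from left to right. The Green series of $G$ is
\[
(\cR G)(s)=\sum_{n\ge0}(\cK^nG)(s)=\sum_{n\ge0}\sum_{|\alpha|=n}K_\alpha(s)G(s/p_\alpha).
\]
Let $\cP\subset(0,\bar z]$ be the set of all products $z_jp_\alpha$.
It accumulates only at $0$, and $s\notin\cP$ implies $s/p_i\notin\cP$.

\begin{lemma}[Summation]\label{lem:sum}
Let $\Phi$ be bounded on $(0,\infty)$.
On $(0,\infty)\setminus\cP$ the series $\cR(A\Phi)$ converges absolutely and satisfies
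$G=A\Phi+\cK G$.
If $\theta\ge0$, and $G$ satisfies this recursion on $(\theta,\infty)\setminus\cP$ and is bounded
near infinity, then $G=\cR(A\Phi)$ on that set.
\end{lemma}

\begin{proof}
Fix $s\notin\cP$.
The numbers $\varepsilon_k=\max_{|\alpha|=k}|A(s/p_\alpha)|$ are finite, and they tend to $0$
because $s/p_\alpha\ge s/\bar p^{\,k}$.
Hence
\[
\sum_{|\alpha|=n}|K_\alpha(s)|\le m^n\varepsilon_0\cdots\varepsilon_{n-1},
\]
which is summable in $n$ by the ratio test.
This gives absolute convergence, and a shift of $n$ gives the recursion.
Iterating the recursion for $G$ produces the partial sums of $\cR(A\Phi)$ with remainder
$(\cK^nG)(s)$, which tends to $0$ by the same bound.
\end{proof}

\begin{proposition}[Transform of a solution]\label{prop:transform}
Let $b,\theta\ge0$, and let $F$ be a solution on $[b,\infty)$ with history $I$ and
$|F(x)|=O(e^{\theta x})$. Put
\[
\widetilde F(s)=\int_b^\infty e^{-sx}F(x)\,dx,\qquad r_i(s)=\int_{p_ib}^be^{-sy/p_i}\,dy .
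\]
Then, for $s>\theta$ and $i\in E$,
\begin{equation}\label{eq:row}
(z_i-s)\,e_i\widetilde F(s)
=\gamma_ie_iQ\bigl(\widetilde F(s/p_i)+r_i(s)I\bigr)-e^{-bs}e_iF(b).
\end{equation}
Consequently $\widetilde F=\cR(A\Phi)$ on $(\theta,\infty)\setminus\cP$, with absolute
convergence, where
\begin{equation}\label{eq:Phi}
\Phi(s)=\Delta(r_i(s))\,Q-e^{-bs}\,\Gamma^{-1}F(b).
\end{equation}
\end{proposition}

\begin{proof}
Integrate row $i$ of \eqref{eq:P} against $e^{-sx}$ over $[b,\infty)$.
By parts, $F'$ contributes $s\widetilde F(s)-e^{-bs}F(b)$.
The substitution $y=p_ix$ gives
\[
\int_b^\infty e^{-sx}F(p_ix)\,dx=p_i^{-1}\bigl(\widetilde F(s/p_i)+r_i(s)I\bigr).
\]
This proves \eqref{eq:row}, which off $\cP$ reads $\widetilde F=A\Phi+\cK\widetilde F$.
As $0\le r_i\le b$ and $\widetilde F$ is bounded near infinity, Lemma~\ref{lem:sum} applies.
\end{proof}

\begin{corollary}[Upward Green series; {\cite[Corollary~3.3]{DP}}]
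With $B=-\Gamma^{-1}$, for every $s>\bar z$,
\[
\int_0^\infty e^{-sx}Z(0\uparrow x)^{-1}\,dx=\bigl(\cR(AB)\bigr)(s).
\]
\end{corollary}

\begin{proof}
Take $b=0$, $F=W_0$ and $\theta=\bar z$ in Proposition~\ref{prop:transform}.
\end{proof}

\begin{remark}[Scalar case]
For $m=1$ and $c_1=1$ we have $M_n=w+\lambda-\lambda p^n$, and \eqref{eq:W0} is the series in
\cite[Theorem~2.1]{HKPS}.
\end{remark}

\section{The downward one-sided passage}\label{sec:down}

Let $\tau_{\downarrow b}=\inf\{t\ge0:X(t)\le b\}$ and
$Z(x\downarrow b)=\bE_x[e^{-w\tau_{\downarrow b}}e_{J(\tau_{\downarrow b})}]$.
The level decreases only by jumps, and a jump lands exactly on $b$ with probability zero.
So from any $x>b$, the time $\tau_{\downarrow b}$ is almost surely the exit time of $[b,\infty)$.
We use this here and in Section~\ref{sec:two}.

Fix $b>0$ and define, as in \cite{DP},
\begin{gather*}
\widetilde Z_b(s)=\int_b^\infty e^{-sx}Z(x\downarrow b)\,dx,\qquad
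H_b=-\sum_ie^{bz_i}E_iQ\,\widetilde Z_b(z_i/p_i),\\
R_b(s)=\Delta\bigl(r_i(s)-e^{b(z_i-s)}r_i(z_i)\bigr),\qquad
F_b^H(s)=R_b(s)Q+e^{-bs}H .
\end{gather*}

\begin{theorem}[Downward Green series; {\cite[Theorem~4.1]{DP}}]\label{thm:down}
For $s>0$ with $s\notin\cP$,
\begin{equation}\label{eq:down}
\widetilde Z_b(s)=\bigl(\cR(AF_b^{H_b})\bigr)(s).
\end{equation}
The series converges absolutely, and the singularities of its sum at the points of $\cP$ are
removable.
The matrix $H_b$ satisfies the compatibility condition
\begin{equation}\label{eq:compat}
H_b=-\sum_ie^{bz_i}E_iQ\,\bigl(\cR(AF_b^{H_b})\bigr)(z_i/p_i)
\end{equation}
whenever its right-hand side is defined, that is, when no $z_i/p_i$ lies in $\cP$.
\end{theorem}

\begin{proof}
Let $F$ be the exit value of $[b,\infty)$ with payoff $I$.
It is a bounded solution with history $I$, and $\widetilde F=\widetilde Z_b$.
So Proposition~\ref{prop:transform} applies with $\theta=0$.
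At $s=z_i$ the left-hand side of \eqref{eq:row} vanishes.
Doing this for each $i$ gives
\begin{equation}\label{eq:Hb}
-\Gamma^{-1}F(b)=H_b-\Delta\bigl(e^{bz_i}r_i(z_i)\bigr)Q .
\end{equation}
Thus the function $\Phi$ in \eqref{eq:Phi} is $F_b^{H_b}$, which proves \eqref{eq:down} and
absolute convergence.
The singularities are removable because $\widetilde Z_b$, the transform of a bounded function, is
analytic on $(0,\infty)$.
Inserting \eqref{eq:down} into the definition of $H_b$ gives \eqref{eq:compat}.
\end{proof}

\begin{remark}[Computing $H_b$]
In \cite[Remark~4.3]{DP}, $H_b$ is recovered from \eqref{eq:compat} provided that this linear
system is defined and nonsingular.
The following formula needs neither proviso.
By \eqref{eq:master}, $F(b)=W_b(a)^{-1}\bigl(F(a)+(\cJ_bI)(a)\bigr)$ for all $a>b$.
Also by \eqref{eq:master}, $W_b(a)^{-1}$ is the exit value of $[b,a)$ at $x=b$, with payoff $0$
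below $b$ and $I$ at $a$.
Reaching $a$ takes time at least $(a-b)\min_ic_i$, and $|F(a)|\le1$, so
\[
\bigl|F(b)-W_b(a)^{-1}(\cJ_bI)(a)\bigr|\le e^{-w(a-b)\min_ic_i}.
\]
Letting $a\to\infty$ determines $F(b)$, and then \eqref{eq:Hb} determines $H_b$.
\end{remark}

\section{The two-sided problem}\label{sec:two}

For $0\le b<a<\infty$ and $x\le a$ put
\begin{align*}
Z(x\uparrow_ba)&=\bE_x\bigl[e^{-w\tau_{\uparrow a}}e_{J(\tau_{\uparrow a})};\,
\tau_{\uparrow a}<\tau_{\downarrow b}\bigr],\\
Z(x\downarrow^ab)&=\bE_x\bigl[e^{-w\tau_{\downarrow b}}e_{J(\tau_{\downarrow b})};\,
\tau_{\downarrow b}<\tau_{\uparrow a}\bigr].
\end{align*}

\begin{theorem}[Exit from an interval]\label{thm:two}
For $b<x\le a$,
\begin{align}
Z(x\uparrow_ba)&=W_b(x)W_b(a)^{-1},\label{eq:twoup}\\
Z(x\downarrow^ab)&=Z(x\downarrow b)-Z(x\uparrow_ba)\,Z(a\downarrow b).\label{eq:twodown}
\end{align}
\end{theorem}

\begin{proof}
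On $(b,a]$, each of $Z(\cdot\uparrow_ba)$ and $Z(\cdot\downarrow b)-Z(\cdot\downarrow^ab)$
agrees with a solution with history $0$, by Lemma~\ref{lem:jump}.
Their values at $a$ are $I$ and $Z(a\downarrow b)$.
Apply \eqref{eq:master}.
\end{proof}

Identity \eqref{eq:twodown}, which is trivial at $x=b$, is \cite[Corollary~5.4]{DP}.
Identity \eqref{eq:twoup} contains \cite[Propositions~5.1 and~5.2]{DP}.
Indeed, it shows that $Z(x\uparrow_ba)$ is invertible, that it equals $Z(x\uparrow a)$ when $b=0$,
and that it equals $Z(x\uparrow_by)Z(y\uparrow_ba)$ for $b<x\le y\le a$.
If $a\le b/\bar p$, it reduces to $e^{-(a-x)D}$, because \eqref{eq:steps} gives
$W_b(x)=e^{(x-b)D}$ on $[b,b/\bar p]$.

\begin{corollary}[Raising the upper level; {\cite[Theorem~5.3]{DP}}]
Let $a'=a/\bar p$ and $L=Z(\cdot\uparrow_ba)$.
For $a\le x<a'$ put $P(x)=\int_x^{a'}e^{-(y-x)D}(\cN L)(y)\,dy$, which involves $L$ only below $a$.
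Then $I-P(a)$ is invertible, and
\begin{align*}
Z(x\uparrow_ba')&=e^{-(a'-x)D}+P(x)\,Z(a\uparrow_ba'),\\
Z(a\uparrow_ba')&=(I-P(a))^{-1}e^{-(a'-a)D}.
\end{align*}
Thus $L$ determines $Z(\cdot\uparrow_ba')$ on $[0,a']$.
\end{corollary}

\begin{proof}
By \eqref{eq:twoup}, $Z(\cdot\uparrow_ba')=L(\cdot)Z(a\uparrow_ba')$ on $[0,a]$.
Inserting this in \eqref{eq:FJ}, with $a'$ in place of $a$, gives the first identity.
At $x=a$ it reads $(I-P(a))Z(a\uparrow_ba')=e^{-(a'-a)D}$.
The right-hand side is invertible, hence so is $I-P(a)$.
\end{proof}

\section{The process reflected at its infimum}\label{sec:ref}

Fix $a>0$ and write $\beta=\beta(a)$.
For an initial minimum $v>0$ let
\[
\uX_t=v\wedge\inf_{s\le t}X(s),\qquad \tau_a=\inf\{t\ge0:X(t)-\uX_t\ge a\},
\]
and put
\[
Z_a(x,v)=\bE_x\bigl[e^{-w\tau_a}e_{J(\tau_a)}\bigr],\qquad H_a(v)=Z_a(v,v).
\]
If $x<v$, then $\uX_0=x$, so $Z_a(x,v)=H_a(x)$.
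Level $0$ is never visited, and values of functions there play no role.

For a bounded Borel $G$ on $(0,\infty)$, let $F_G(\cdot,v)$ be the exit value of $[v,v+a)$ with
payoff $G$ below $v$ and $I$ at $v+a$.
The Picard map of \cite{DP} is $(\cT_aG)(v)=F_G(v,v)$.
The functions $K(x,v)$ and $(\cJ G)(x,v)$ of that paper are $W_v(x)$ and $(\cJ_vG)(x)$.

\begin{theorem}[Reflected passage; {\cite[Lemma~6.1--Theorem~6.4]{DP}}]\label{thm:ref}
Let $0<v\le x\le v+a$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every bounded Borel $G$,
\begin{align*}
(\cT_aG)(v)&=W_v(v+a)^{-1}\bigl(I+(\cJ_vG)(v+a)\bigr),\\
F_G(x,v)&=W_v(x)(\cT_aG)(v)-(\cJ_vG)(x).
\end{align*}
\item We have $|F_{G_1}(x,v)-F_{G_2}(x,v)|\le\beta\|G_1-G_2\|$.
In particular, $\cT_a$ is a contraction with constant $\beta$.
\item We have $Z_a(x,v)=F_{H_a}(x,v)$.
The function $H_a$ is the only bounded Borel fixed point of $\cT_a$, and
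$\|H_a-\cT_a^n0\|\le\beta^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:jump}, $F_G(\cdot,v)$ is a solution on $[v,v+a]$ with history $G$ and value $I$
at $v+a$.
So (i) is \eqref{eq:master}, and (ii) is Lemma~\ref{lem:max}(i) applied to
$F_{G_1}(\cdot,v)-F_{G_2}(\cdot,v)$.

For (iii), note that a path started in $[v,v+a)$ has $\uX=v$ until its first jump.
It therefore either reaches $v+a$ without a jump, which ends the passage, or jumps from some
level $y$ and phase $i$, after which its expected payoff is $e_iQZ_a(p_iy,v)$.
As in Lemma~\ref{lem:jump}, $Z_a(\cdot,v)$ thus satisfies \eqref{eq:FJ} on $[v,v+a]$.
Its history is $H_a$ and its value at $v+a$ is $I$, so it equals $F_{H_a}(\cdot,v)$ by
Lemma~\ref{lem:max}.
At $x=v$ this says $H_a=\cT_aH_a$.
Uniqueness and the error bound follow from (ii) and $\|H_a\|\le1$.
\end{proof}

The bounds that accompany these statements in \cite{DP} can be read off the definitions.
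If $0\le G\one\le\one$, then $0\le F_G\one\le\one$.
Also $0<H_a(v)\one<\one$ in each component, since a climb without a jump has positive
probability and $\tau_a>0$.
The two consequences drawn in \cite{DP} follow as they do there.

\begin{corollary}[Martingale and error propagation;
{\cite[Proposition~6.5 and Theorem~6.7]{DP}}]\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<v\le X(0)<v+a$, then
\[
M_t=e^{-w(t\wedge\tau_a)}\,e_{J(t\wedge\tau_a)}\,
F_{H_a}\bigl(X(t\wedge\tau_a),\uX_{t\wedge\tau_a}\bigr)
\]
is a bounded martingale.
\item For each $v>0$, the formulas of Theorem~\ref{thm:ref}\textup{(i)} are evaluated by finitely
many steps of \eqref{eq:steps}.
If bounded Borel functions $\widehat H^{(k)}$ satisfy $\widehat H^{(0)}=0$ and
$\|\widehat H^{(k+1)}-\cT_a\widehat H^{(k)}\|\le\delta_k$, then
\[
\|\widehat H^{(n)}-H_a\|\le\beta^n+\sum_{k=0}^{n-1}\beta^{n-1-k}\delta_k .
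\]
For $v\le x\le v+a$, any matrix within $\eta$ of $F_{\widehat H^{(n)}}(x,v)$ is within
$\eta+\beta\|\widehat H^{(n)}-H_a\|$ of $Z_a(x,v)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\xi=e^{-w\tau_a}e_{J(\tau_a)}$.
On $\{\tau_a\le t\}$ we have $M_t=\xi$, because $X-\uX$ has no upward jumps and
$F_{H_a}(u+a,u)=I$.
On $\{\tau_a>t\}$, the Markov property at time $t$ and Theorem~\ref{thm:ref}(iii) give
$M_t=\bE[\xi\mid\cF_t]$.
So $M_t=\bE[\xi\mid\cF_t]$ in both cases.

(ii) The steps stop once $v/\bar p^{\,k}\ge v+a$.
By Theorem~\ref{thm:ref}(ii) and (iii), the errors $d_k=\|\widehat H^{(k)}-H_a\|$ satisfy
$d_0\le1$ and $d_{k+1}\le\beta d_k+\delta_k$, which gives the first bound.
The same two statements give the second.
\end{proof}

\end{document}
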